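# Sharp Particle Requirements for On-line Pruning in a Gaussian Multiple Change-point Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle marginal Metropolis–Hastings for change-point models uses a filter which randomly deletes candidate change-points and divides the weights of the survivors by their survival probabilities. We determine how many candidates must be kept as the record length $T$ grows, for data drawn from the Gaussian change-in-mean model with geometric segment lengths and fixed parameters. The filter used by Whiteley, Andrieu and Doucet has a sharp threshold at $(\log T)/\lambda$ particles, where $1-e^{-\lambda}$ is the change probability. Above the threshold, the ratio of estimated to true likelihood tends to one. Below it, the ratio tends to zero, for this and every other on-line deletion rule. If the number of particles may vary over time, the least total cost at which any such rule avoids collapse is $(1+o(1))\,T\log T/\{2(\lambda+D)\}$, where $D$ is a Kullback–Leibler rate. Rejection control attains this cost.

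## 1 Introduction

The likelihood of a multiple change-point model is a sum over all segmentations of the data $y_1,\dots,y_T$. It can be computed by a filter which tracks every possible location of the latest change-point, at a cost of order $T^2$ [Fearnhead, 2006, Fearnhead and Liu, 2007]. When the model has an unknown parameter $\theta$, a marginal Metropolis–Hastings (MMH) sampler pays this cost at every iteration.

Whiteley et al. [2011] reduced the cost to order $NT$ by keeping only $N$ locations, or particles, after each step. They described the resulting filter through survival indicator variables, and showed that the particle MMH (PMMH) sampler built on it is valid for every $N\ge1$. Their experiments suggest that $N$ can be far smaller than $T$. Their theorems do not say how small, or whether another law for the survival indicators would do better.

We answer both questions for the Gaussian model of their well-log example, when the data come from the model, the parameters are fixed and $T\to\infty$. For their filter, the critical $N$ is asymptotically the length of the longest segment in the record, whatever the signal-to-noise ratio. No on-line law for the survival indicators lowers this threshold. Letting the number of particles vary does lower the total cost, and we find the exact asymptotic factor by which it can be lowered.

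The lower bounds allow arbitrary positive survival probabilities and arbitrary dependence between deletions. The main difficulty is that neighbouring locations make almost the same predictions, so a rule might arrange for the errors from several deletions to cancel. A complex-analytic estimate shows that, on the stretches of data which matter, cancellation gains at most a factor $T^{o(1)}$.

Section 2 gives the model. Section 3 reviews earlier work and defines the class of filters. The results are stated in section 4, illustrated in section 5 and discussed in section 6. Proofs are in the appendix.

## 2 Multiple Change-point Model

### 2.1 Bayesian Model

The parameter is $\theta=(\eta,p,\sigma,\alpha)$, with $0<p<1$ and $\sigma,\alpha>0$. Each time $s\ge1$ is independently a change-point with probability $p$, in which case $y_{s+1}$ starts a new segment. The segment means are i.i.d. with law $\nu=\mathcal N(\eta,\sigma^2\alpha^2)$. In a segment with mean $\mu$, the observations are i.i.d. $\mathcal N(\mu,\sigma^2)$. The process $(y_n)$ is stationary and ergodic.

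Two constants govern the results:
$$
\lambda:=-\log(1-p),\qquad D:=\lim_{n\to\infty}\frac1n\,\mathrm{KL}\big(\text{law of }y_{1:n}\,\big\|\,\mathcal N(\eta,\sigma^2)^{\otimes n}\big).
$$
Section 7.1 shows that the limit exists and that
$$
\tfrac12\{\alpha^2-\log(1+\alpha^2)\}\le D\le\tfrac12\alpha^2. \tag{1}
$$
The longest segment in $y_{1:T}$ has length $(1+o(1))(\log T)/\lambda$ [Erdős and Rényi, 1970].

### 2.2 Exact Filtering

For $s<n$, let $\Phi_{s,n}(\mu)$ be the likelihood of $y_{s+1:n}$ as a single segment with mean $\mu$, and put $m(s,n)=\int\Phi_{s,n}\,d\nu$. Let $g_{s,n}$ be the predictive density of a further observation in that segment, with $g_{n,n}$ the prior predictive density.

Write $Z(s,n)$ for the marginal density of $y_{s+1:n}$ under the full model. Put $Z_n=Z(0,n)$, with the convention $Z_0=1/p$. If $X_n\in\{0,\dots,n-1\}$ is the latest change-point before $n$, its filtering distribution is $W_n(s)=w_n(s)/Z_n$, where
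$$
w_n(s)=pZ_s(1-p)^{n-s-1}m(s,n),\qquad Z_n=\sum_{s<n}w_n(s). \tag{2}
$$

## 3 Computational Methods

### 3.1 Review of Earlier Work

A Metropolis–Hastings sampler remains valid when the likelihood is replaced by a non-negative unbiased estimate [Andrieu and Roberts, 2009, Andrieu et al., 2010]. For standard particle filters in stable state-space models, the noise in this estimate is controlled by taking $N$ proportional to $T$ [Cérou et al., 2011, Bérard et al., 2014]. In a change-point model that scaling would cost as much as the exact filter.

The resampling scheme of Fearnhead and Clifford [2003] is optimal for the error made in one step. Fearnhead and Liu [2007] adapted it to change-points, along with a stratified form of the rejection control method of Liu et al. [1998]. Finke et al. [2026] treat the conditional version of optimal resampling within a general framework. Yang et al. [2026] merge candidates instead of deleting them, in models with at most one change. We know of no earlier result which identifies the number of particles needed for likelihood estimation by pruning.

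The closest lower bound we know is that of Golowich et al. [2026]. They construct sequential sampling problems of horizon $T$ on which every particle method without look-ahead needs order $\log T/\log\log T$ particles. Our bounds also concern methods without look-ahead, within a different class of algorithms. They hold for typical data from a standard model, and are attained with the same leading constant.

### 3.2 Pruning Filters

The following is the forward filter of Whiteley et al. [2011], written with unnormalised weights and with the law of the survival indicators left free.

**Pruning Filter**

At time $n=1$

- Set $\mathbb S_1=\{0\}$ and $\hat Z_1=\hat w_1(0)=m(0,1)$.

For $n=1,\dots,T-1$

- Draw indicators $S_n(s)\in\{0,1\}$, $s\in\mathbb S_n$, with conditional means $r_n(s)>0$. Put $\xi_n(s)=S_n(s)/r_n(s)$.
- Set $\mathbb S_{n+1}=\{s\in\mathbb S_n:S_n(s)=1\}\cup\{n\}$.
- Set $\hat w_{n+1}(s)=(1-p)\,g_{s,n}(y_{n+1})\,\xi_n(s)\,\hat w_n(s)$ for $s\in\mathbb S_n$.
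- Set $\hat w_{n+1}(n)=p\,g_{n,n}(y_{n+1})\hat Z_n$ and $\hat Z_{n+1}=\sum_s\hat w_{n+1}(s)$.

Weights are zero off the support, and $\hat W_n=\hat w_n/\hat Z_n$. Let $\mathcal F_n$ be generated by $y_{1:n}$ and the draws made before step $n$. A *rule* specifies the joint law of $\{S_n(s)\}_s$ given the data and the earlier draws. It may depend on $\theta$ and $T$. The rule is *on-line* if this law is $\mathcal F_n$-measurable. Two examples are central.

- *Optimal resampling* with $N$ particles is the rule used by Whiteley et al. [2011]. Nothing is deleted while $n\le N$. Afterwards exactly $N$ of the $N+1$ points survive, with $r_n(s)=1\wedge\hat w_n(s)/c_n$ and $c_n$ chosen so that $\sum_s r_n(s)=N$.
- *Rejection control* with threshold $\delta$ has $r_n(s)=1\wedge\hat W_n(s)/\delta$. We allow any on-line joint law with these marginals, including the independent and stratified ones.

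We measure accuracy and cost by
$$
R_n:=\hat Z_n/Z_n,\qquad \mathcal C_T:=\sum_{n=1}^T|\mathbb S_n|,
$$
with $R_0=1$. Comparing the filter with (2) gives
$$
A_n(s):=\frac{\hat w_n(s)}{w_n(s)}=R_s\prod_{i=s+1}^{n-1}\xi_i(s),\qquad R_n=\sum_sW_n(s)A_n(s). \tag{3}
$$
By induction on $s$, each $(A_n(s))_{n>s}$ is a non-negative martingale of mean one given the data. Hence $\hat Z_T$ is unbiased, and any rule can be used in PMMH. For an on-line rule, integrating over $y_{n+1}$ shows that $(R_n)$ is also an $(\mathcal F_n)$-martingale under the joint law of the data and the filter.

## 4 Particle Requirements

### 4.1 Likelihood Estimation

We make the following assumption.

(**A1**) The parameter $\theta$ is fixed, the data are drawn from the model of section 2.1 with this parameter, and the filter is run at $\theta$.

Expectations are over both the data and the filter. We call a quantity *negligible* if it is $O((\log T)^{-B})$ for every $B>0$, uniformly over on-line rules. The first result concerns the largest number of particles held at any one time.

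**Theorem 1.** *Assume (A1).*

1. *For optimal resampling with any $N\ge1$,*
$$\mathbb E|R_T-1|\le4T(1-p)^N.$$
2. *For every $\varepsilon\in(0,1)$ and every on-line rule, the following is negligible:*
$$\mathbb E\Big[R_T\wedge1\,;\ \max_{n\le T}|\mathbb S_n|\le(1-\varepsilon)\frac{\log T}{\lambda}\Big].$$

Thus, for optimal resampling with $N\sim c\log T$, the ratio $R_T$ tends in probability to one if $c\lambda>1$ and to zero if $c\lambda<1$. The second result concerns total cost.

**Theorem 2.** *Assume (A1).*

1. *For rejection control with $\delta=T^{-1/2}(\log T)^{-3}$, we have $\mathbb E|R_T-1|\to0$ and*
$$\frac{\mathcal C_T}{T\log T}\to\frac1{2(\lambda+D)}\quad\text{in probability.}$$
2. *For every $\varepsilon\in(0,1)$ and every on-line rule, the following is negligible:*
$$\mathbb E\Big[R_T\wedge1\,;\ \mathcal C_T\le(1-\varepsilon)\frac{T\log T}{2(\lambda+D)}\Big].$$

The constants can be understood as follows. Deleting a point of normalised weight $w$ adds noise of roughly $w^2$. About $T$ points must be deleted, so most must be kept until their weight falls to $T^{-1/2}$. A typical weight decays with age at exponential rate $\lambda+D$, which gives Theorem 2. Inside a long segment with an unusual mean, weights hardly decay at all, which gives Theorem 1.

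### 4.2 Particle Marginal Metropolis–Hastings

We now let the parameter be unknown.

(**A2**) The parameter $\theta_0$ is drawn from a proper prior density, the data are drawn from the model with parameter $\theta_0$, and the samplers target the posterior for this prior.

Let $\mathsf a_T$ and $\mathsf a_T^0$ be the stationary acceptance rates of PMMH and exact MMH, given the data. Both use the same proposal density, which may depend on $T$ and on the data. Write $\lambda_0$ and $D_0$ for the constants at $\theta_0$.

**Corollary 1.** *Assume (A2) and fix $c>0$. The following limits hold in probability.*

1. *For optimal resampling with $N=\lceil c\log T\rceil$, we have $\mathsf a_T-\mathbb I[c\lambda_0>1]\,\mathsf a_T^0\to0$.*
2. *For rejection control as in Theorem 2, we have $\mathsf a_T-\mathsf a^0_T\to0$.*
3. *If an on-line rule always has $\max_n|\mathbb S_n|\le c\log T$, then $\mathsf a_T\,\mathbb I[c\lambda_0<1]\to0$. If it always has $\mathcal C_T\le cT\log T$, then $\mathsf a_T\,\mathbb I[2c(\lambda_0+D_0)<1]\to0$.*

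## 5 Examples

### 5.1 Rare Changes

At its threshold, optimal resampling costs $(T\log T)/\lambda$. By Theorem 2 and (1), the best on-line rule is asymptotically cheaper by the factor
$$
2\Big(1+\frac D\lambda\Big)\ \ge\ 2+\frac{\alpha^2-\log(1+\alpha^2)}{\lambda}.
$$
This always exceeds two, and is of order $1/p$ for small $p$ and fixed $\alpha$. For $p=0.01$ and $\alpha=2$ it exceeds $200$. This is a limit as $T\to\infty$, and we do not claim such a saving for records of practical length.

### 5.2 Rules which Look Ahead

The on-line condition cannot be dropped. Suppose that at each step exactly one point survives, chosen with probability proportional to $A_n(s)\,\mathbb P(X_{n+1}=s\mid y_{1:T})$. Then every inner sum in identity (10) below vanishes, so $R_T=1$. This rule needs the exact smoothing probabilities in advance.

## 6 Discussion

For well-specified Gaussian data with fixed parameters, the $NT$ cost of Whiteley et al. [2011] can be brought down to order $T\log T$, and no on-line choice of survival indicators improves that order. A fixed $N$ must be large enough for the longest segment. A fixed weight threshold spends particles only where they are needed, and is optimal to first order.

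The lower bounds are asymptotic, and the proofs give very slow rates. They do not cover merging, or reweighting other than by inverse survival probabilities. We also make no claim about the particle Gibbs sampler. Apart from part 1 of Theorem 1, the results do not cover regimes in which $p$ decreases with $T$.

## 7 Appendix

By rescaling, take $\eta=0$ and $\sigma=1$ until section 7.6. Put
$$\ell=\log T,\qquad L=\ell^{1/100},\qquad J=\lceil\ell^{9/10}\rceil,\qquad\gamma=\lambda+D.$$
Positive constants $C,c$ may depend on $\theta$ and $\varepsilon$, but not on $T$ or the rule. In asymptotic arguments, $T$ is taken sufficiently large.

### 7.1 The Exact Weights

Define
$$
b(k,j)=(1-p)^{j-k}\frac{Z_k}{Z_j}\sup_\mu\Phi_{k,j}(\mu),\qquad b(j,j)=1,\qquad B_j=\sum_{k\le j}b(k,j).
$$
Since $m(k,n)\le m(j,n)\sup\Phi_{k,j}$, for $k\le i\le j<n$ we have
$$
w_n(k)\le b(k,j)\,w_n(j),\qquad b(k,j)\le b(k,i)\,b(i,j). \tag{4}
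$$
The first inequality is an analogue of the pruning inequality of Killick et al. [2012].

Given $y_{1:s}$, the mean at time $s+1$ has density $p+(1-p)\sum_{k<s}W_s(k)\Phi_{k,s}/m(k,s)$ relative to $\nu$. This density lies between $p$ and $pB_s$. Therefore
$$
pZ(s,n)\le Z_n/Z_s\le pB_sZ(s,n), \tag{5}
$$
which also holds for $s=0$ by our convention. Consequently
$$
V(s,n)/B_s\le W_n(s)\le V(s,n),\qquad V(s,n):=\frac{(1-p)^{n-s-1}m(s,n)}{Z(s,n)}. \tag{6}
$$
Note that $V(s,n)$ depends only on $y_{s+1:n}$.

The stationary array $\log\{pZ(s,n)/\Phi_{s,n}(0)\}$ is superadditive. Its mean is $\log p$ plus the divergence in the definition of $D$, for $n-s$ observations. That divergence is at most $(n-s)\alpha^2/2$ by convexity, and is at least the sum of the marginal divergences. So $D$ exists and satisfies (1).

The subadditive ergodic theorem [Kingman, 1973] gives $a^{-1}\log\{Z(0,a)/\Phi_{0,a}(0)\}\to D$ almost surely. Also $m(0,a)/\Phi_{0,a}(0)=e^{o(a)}$, because $\sum_{i\le a}y_i=o(a)$. Hence
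$$
a^{-1}\log V(0,a)\to-\gamma\quad\text{almost surely.} \tag{7}
$$

With $a=j-k$, a Gaussian integral gives
$$
\omega(k,j):=\frac{\sup\Phi_{k,j}}{m(k,j)}=\sqrt{1+a\alpha^2}\,\exp\Big\{\frac{(\sum_{i=k+1}^jy_i)^2}{2a(1+a\alpha^2)}\Big\}.
$$
Given the segmentation, the sum is a centred Gaussian with variance at most $a(1+a\alpha^2)$. Thus
$$
\mathbb P(\omega(k,j)>x)\le\sqrt{1+a\alpha^2}/x. \tag{8}
$$
Finally, $b(k,j)=(1-p)^a\,\omega(k,j)\cdot m(k,j)Z_k/Z_j$, and the last factor has mean at most $1/p$. By (8) and Cauchy–Schwarz,
$$
\mathbb E\,b(k,j)^{1/4}\le C(1+a)^{1/8}e^{-\lambda a/4}. \tag{9}
$$

### 7.2 Upper Bounds

**Proof of Theorem 1, part 1.** Let $n>N$ and let $o$ be the oldest point of $\mathbb S_n$, so that $o\le n-N-1$. The deletion probabilities sum to one, and vanish at points of weight at least $c_n$. We claim that
$$
\sum_s(1-r_n(s))\,\hat w_n(s)\le2\hat w_n(o).
$$
If $\hat w_n(o)\ge c_n$, the sum is at most $c_n$. Otherwise it is at most $\hat w_n(o)+c_nr_n(o)=2\hat w_n(o)$. This proves the claim. Moreover, by (3),
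$$
\mathbb E[\hat w_n(o)/Z_n]\le\sum_{s\le n-N-1}\mathbb E\,W_n(s)=(1-p)^N.
$$

Define $\check w_n$ by the filter recursion with the same indicators, but with $S_n$ in place of $\xi_n$. Then $\check w_n\le w_n\wedge\hat w_n$, so $\check R_n:=\sum_s\check w_n(s)/Z_n\le1\wedge R_n$. Integrating over $y_{n+1}$ gives
$$
\mathbb E\check R_n-\mathbb E\check R_{n+1}=(1-p)\,\mathbb E\sum_s(1-r_n(s))\frac{\check w_n(s)}{Z_n}\le2(1-p)^N.
$$
Since $\mathbb ER_T=1$ and $\check R_1=1$,
$$
\mathbb E|R_T-1|=2\,\mathbb E(1-R_T)_+\le2\,\mathbb E(1-\check R_T)\le4T(1-p)^N.\qquad\square
$$

**Proof of Theorem 2, part 1.** *Accuracy.* Put $\rho_n(s)=\mathbb P(X_{n+1}=s\mid y_{1:T})$. For $s<n$,
$$\mathbb P(X_n=s\mid y_{1:T})=\rho_n(s)+W_n(s)\rho_n(n).$$
The sum $\sum_sA_n(s)\mathbb P(X_n=s\mid y_{1:T})$ equals $1$ at $n=1$ and $R_T$ at $n=T$. Computing its increments from (3) gives, for any rule,
$$
R_T-1=\sum_{n=1}^{T-1}\sum_{s\in\mathbb S_n}(\xi_n(s)-1)A_n(s)\rho_n(s). \tag{10}
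$$
Let $a_1=\lceil2\ell/\lambda\rceil$. The terms with $n-s>a_1$ have total expected absolute value at most $2T(1-p)^{a_1}\le2/T$.

Multiply each remaining term by $\mathbb I[R_n\le\ell,\ \omega(s,n)\le T^2]$. By the maximal inequality for $(R_n)$ and by (8), this changes nothing with probability tending to one.

Applying (4) at each possible end of the segment containing $y_{n+1}$ shows that
$$\rho_n(s)\le b(s,n)\rho_n(n)\le b(s,n)\le W_n(s)\,\omega(s,n)/p.$$
Also $\mathbb E[\rho_n(s)\mid\mathcal F_n]\le W_n(s)$. Hence $\mathbb E[\rho_n(s)^2\mid\mathcal F_n]\le W_n(s)^2\omega(s,n)/p$.

The conditional variance of $\xi_n(s)$ is $1/r_n(s)-1$, and for rejection control
$$
(1/r_n(s)-1)A_n(s)^2W_n(s)^2=(1/r_n(s)-1)\hat W_n(s)^2R_n^2\le\delta^2R_n^2.
$$
By (8), each truncated term therefore has second moment at most $\delta^2\ell^2\,\mathbb E[\omega(s,n)\wedge T^2]/p\le C\delta^2\ell^{7/2}$.

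Given the data, the inner sums are martingale differences, each with at most $a_1$ terms. Their total has second moment at most $CTa_1^2\delta^2\ell^{7/2}=O(\ell^{-1/2})$. Thus $R_T\to1$ in probability. Since $R_T\ge0$ has mean one, the convergence also holds in $L^1$.

*Cost.* By Doob's inequality, $\min_nR_n\ge1/2$ with probability tending to one. For $s<n$, (3) and (6) give
$$\mathbb P(s\in\mathbb S_{n+1},\,R_n\ge1/2\mid y_{1:T})\le1\wedge 2V(s,n)/\delta.$$
By stationarity,
$$
\mathbb E[\mathcal C_T;\ \min_n R_n\ge1/2]\le T\Big(1+\sum_{a\ge1}\mathbb E[1\wedge2V(0,a)/\delta]\Big).
$$
Fix $\varepsilon>0$. By (7), the terms with $(1+\varepsilon)\ell/(2\gamma)<a\le a_1$ tend to zero uniformly. Those with $a>a_1$ sum to $o(1)$, since $\mathbb EV(0,a)=(1-p)^{a-1}$. As $\varepsilon$ is arbitrary, the bound is at most $(1+o(1))T\ell/(2\gamma)$.

Part 2, proved independently below, shows that $\mathcal C_T\ge(1-\varepsilon)T\ell/(2\gamma)$ with probability tending to one, because $R_T\to1$. Together with the bound on the mean, this gives convergence in probability. $\square$

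### 7.3 Signed Mixtures of Predictive Densities

The next lemma follows the pattern of lower bounds for polynomials with bounded coefficients and a unit first coefficient [Borwein et al., 1999]. Bounds of that kind are used in trace reconstruction by De et al. [2017] and Nazarov and Peres [2017].

**Lemma 1.** *Let $K\ge1$, $\Lambda\ge\max\{1,\log(K+1)\}$ and $0<v\le1$. Let*
$$
G(z)=1+\sum_{k=1}^Kc_k\exp(\beta_kz-t_kz^2/2)
$$
*have real parameters with $|c_k|\le e^\Lambda$, $1/2\le t_k\le K$ and $\beta_k^2\le\Lambda t_k$. Then, for an absolute constant $C$,*
$$
\max_{-v\le x\le v}|G(ix)|\ge\exp\{-C\Lambda^{5/2}K^{3/5}\log(e/v)\}.
$$

*Proof.* Put $Q=\Lambda^{5/2}K^{3/5}$, $r_0=K^{-1/5}$ and $M(r)=\max_{|z|\le r}|G(z)|$. Write $x_k=\sqrt{t_k}\,|z|$. We use three estimates.

- If $|\arg z|\le\pi/6$, the $k$th exponent has real part at most $\sqrt\Lambda x_k-x_k^2/4\le\Lambda$. So $|G|\le e^{3\Lambda}$ on this sector.
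- At $z_0=8\sqrt\Lambda$ we have $x_k\ge5\sqrt\Lambda$, and each exponent is at most $-7\Lambda$. So $|G(z_0)|\ge1/2$.
- For any $z$, the real part of the $k$th exponent is at most $\Lambda+x_k^2$. So $M(6r_0)\le e^{39Q}$.

Let $B=\max\{0,\,3\Lambda-\log M(r_0)\}$. The function $G(z)\exp\{B(r_0/z)^3\}$ is bounded and analytic on $\{|\arg z|\le\pi/6,\ |z|\ge r_0\}$. Its modulus is at most $e^{3\Lambda}$ on the two rays, where $(r_0/z)^3$ is imaginary. The same bound holds on the arc, by the choice of $B$. By the Phragmén–Lindelöf principle it holds at $z_0$. Hence $B\le4\Lambda(z_0/r_0)^3=2048Q$, and
$$M(r_0)\ge e^{-2048Q}.$$

It remains to pass from the disc to the segment. Let $v'=v\wedge r_0$, and let $P$ be the Taylor polynomial of $G$ of degree $d$. Cauchy's estimates give $|G(z)-P(z)|\le M(6r_0)\,(|z|/6r_0)^d$ for $|z|\le r_0$. Bernstein's inequality for the growth of a polynomial off an interval gives
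$$\max_{|z|\le r_0}|P(z)|\le(3r_0/v')^d\max_{-v'\le x\le v'}|P(ix)|.$$
Combining these bounds,
$$
M(r_0)\le(3/v)^d\max_{-v\le x\le v}|G(ix)|+2^{1-d}M(6r_0).
$$
Take $d=\lceil C'Q\rceil$, with $C'$ large enough that the last term is at most $M(r_0)/2$. $\square$

Call an interval $[k_0,n]$ *smooth* if there is a $\mu$ with $|\mu|\le\alpha\sqrt L$ such that
$$
\Big|\sum_{i=k+1}^j(y_i-\mu)\Big|\le\sqrt{L(j-k)}\qquad\text{for all }k_0\le k<j\le n.
$$

**Lemma 2.** *Let $j<n$ and $K\ge1$, and let $[j-K,n]$ be smooth, of length at most $2\ell/\lambda$. If $\Lambda\ge9L$ and $|c_k|\le e^\Lambda|c_j|$ for $j-K\le k\le j$, then*
$$
\Big\|\sum_{k=j-K}^jc_kg_{k,n}\Big\|_1\ge|c_j|\exp(-C\Lambda^{5/2}K^{3/5}\log\ell).
$$

*Proof.* We may take $c_j=1$. The density $g_{k,n}$ is $\mathcal N(\bar\mu_k,1+v_k)$, where $v_k=(n-k+\alpha^{-2})^{-1}\le1$ and $\bar\mu_k=v_k\sum_{i=k+1}^ny_i$. The Fourier transform of the mixture at $x$ is
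$$
e^{ix\bar\mu_j-(1+v_j)x^2/2}\,G(iv_jx),
$$
where $G$ has the form in Lemma 1. With $a=j-k$, its parameters are
$$
t_k=\frac{v_j-v_k}{v_j^2}=\frac a{1+av_j},\qquad\beta_k=\frac{\bar\mu_k-\bar\mu_j}{v_j}=\frac{t_k}a\sum_{i=k+1}^j(y_i-\bar\mu_j).
$$
Here $1/2\le t_k\le\min(a,1/v_j)$. Smoothness gives
$$
|\beta_k|/\sqrt{t_k}\le\sqrt L+|\bar\mu_j-\mu|/\sqrt{v_j}\le2\sqrt L+|\mu|/\alpha\le3\sqrt L.
$$
The $L^1$ norm dominates the Fourier transform, and for $|x|\le1$ the factor multiplying $G$ has modulus at least $e^{-1}$. Now apply Lemma 1 with $v=v_j\ge c/\ell$. $\square$

### 7.4 The Price of a Deletion

In the spirit of Kakutani [1948], we measure the noise added at step $n$ by
$$h_n=1-\mathbb E[(R_{n+1}/R_n)^{1/2}\mid\mathcal F_n]\ge0.$$
Telescoping gives a total budget:
$$
\sum_{n<T}\mathbb E[R_n^{1/2}h_n]=1-\mathbb ER_T^{1/2}\le1. \tag{11}
$$
Throughout this subsection, $\kappa>0$ is a fixed constant and the rule is on-line.

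**Lemma 3.** *Let $J\le s<n<T$, $n-s\le\ell/\lambda$ and $s\in\mathbb S_n$. Suppose that $1-r_n(s)\ge e^{-L}$, that $[s-J,n]$ is smooth, and that*
$$
\sum_{k\le j}e^{\kappa(j-k)}\hat W_n(k)\le e^{2L}\hat W_n(j)\quad\text{for all }j\in\mathbb S_n\text{ with }j\ge s. \tag{12}
$$
*Then, for large $T$, $h_n\ge\hat W_n(s)^2\exp(-\ell^{0.9})$.*

*Proof.* Condition on $\mathcal F_n$ and drop the index $n$. Let $f$ be the true predictive density of $y_{n+1}$, and put
$$
\hat f=p\,g_{n,n}+(1-p)\sum_k\xi(k)\hat W(k)\,g_{k,n}.
$$
Then $R_{n+1}/R_n=\hat f(y_{n+1})/f(y_{n+1})$ and $\mathbb E\|\hat f\|_1=1$. Let primes refer to an independent draw of the indicators. Since mean squared error is at least variance,
$$
h_n=\tfrac12\,\mathbb E\|\hat f^{1/2}-f^{1/2}\|_2^2\ge\tfrac14\,\mathbb E\|\hat f^{1/2}-(\hat f')^{1/2}\|_2^2. \tag{13}
$$
We have $\hat f'-\hat f=(1-p)\sum_kc_kg_{k,n}$, where $c_k=(\xi'(k)-\xi(k))\hat W(k)$ on the support and $c_k=0$ elsewhere.

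*Choice of an event.* Let $u\ge s$ be the largest support point with $1-r(u)\ge e^{-L}$. By (12), $\hat W(u)\ge e^{-2L}\hat W(s)$. For $k>u$, either $c_k=0$ or $\hat W(k)\le|c_k|\le2\hat W(k)$.

The event $\{S(u)=0,\,S'(u)=1\}$ has probability at least $e^{-L}r(u)$, and on it $c_u=\hat W(u)/r(u)$. Given this event, $\xi(k)$ has mean at most $e^L$ and $\xi'(k)$ has mean at most $1/r(u)$. By (12) and Markov's inequality, with conditional probability at least $1/2$,
$$
\sum_{k\le u}e^{\kappa(u-k)}|c_k|\le e^{4L}c_u\qquad\text{and}\qquad\|\hat f\|_1\le e^{2L}. \tag{14}
$$
We show that in this case
$$
\Delta:=\|\hat f'-\hat f\|_1\ge c_u\exp(-\ell^{0.85}). \tag{15}
$$
Put $K_1=\lceil L^7\rceil$ and $Y=\sum_{k>u}|c_k|$.

*Case 1: $Y\le e^{-\kappa K_1}c_u$.* Apply Lemma 2 to the indices $u-K_1,\dots,u$, with $\Lambda=9L$. The sum of these terms has norm at least $c_u\exp(-CL^{6.7}\log\ell)$. All other terms have total norm at most $(1+e^{4L})e^{-\kappa K_1}c_u$, which is of smaller order. This gives (15).

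*Case 2: $Y>e^{-\kappa K_1}c_u$.* Let $j>u$ be the largest index with $c_j\ne0$. By (12), $Y\le2e^{2L}|c_j|$. Together with (14), this shows that $|c_k|\le\exp(L^8)|c_j|$ for every $k$, including $k=u$. Apply Lemma 2 to the indices $u-J,\dots,j$, with $\Lambda=L^8$. The sum of these terms has norm at least $c_u\exp(-C\ell^{0.8}\log\ell)$. The remaining terms have total norm at most $e^{4L-\kappa J}c_u$, again of smaller order. This gives (15).

*Conclusion.* By Cauchy–Schwarz and (14),
$$
\|\hat f^{1/2}-(\hat f')^{1/2}\|_2^2\ge\frac{\Delta^2}{2(2\|\hat f\|_1+\Delta)}\ge\tfrac16e^{-2L}\min(\Delta,\Delta^2).
$$
By (15), $r(u)\min(\Delta,\Delta^2)\ge\hat W(u)^2\exp(-2\ell^{0.85})$, however small $r(u)$ is. Substituting in (13) gives $h_n\ge\frac1{48}\exp(-7L-2\ell^{0.85})\,\hat W_n(s)^2$, which proves the lemma. $\square$

We now count deletions. Define
$$A^*(k)=1\vee\max_nA_n(k),\qquad\Gamma_j=\sum_{k\le j}e^{\kappa(j-k)}A^*(k)\,b(k,j)\ \ge B_j.$$
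The maximal inequality gives $\mathbb P(A^*(k)>x\mid y_{1:T})\le1/x$. Hence
$$
\mathbb E[\Gamma_j^{1/4}\mid y_{1:T}]\le\tfrac43\sum_{k\le j}e^{\kappa(j-k)/4}\,b(k,j)^{1/4}. \tag{16}
$$

Fix $\zeta>0$ and a deterministic set of points $s\ge J$. Give each point a deterministic *deadline* $d(s)$, with $s<d(s)<T$ and $d(s)-s\le\ell/\lambda$. Call such a point *regular* if:

- (R1) the interval $[s-J,d(s)]$ is smooth;
- (R2) $\Gamma_j\le e^L$ for $s\le j<d(s)$;
- (R3) $V(s,n)\ge T^{-\zeta}$ for $s<n\le d(s)$;
- (R4) $s$ is not deleted at a step $n\le d(s)$ at which $1-r_n(s)<e^{-L}$.

Given the data, (R4) fails with probability at most $e^{-L}\ell/\lambda$, which is negligible. Let $U$ be the number of regular points deleted at or before their deadlines, and let
$$\mathcal G=\{e^{-L}\le R_n\le e^L\text{ for all }n\le T\}.$$

**Lemma 4.** *Uniformly over on-line rules, $\mathbb E[R_T\wedge1;\mathcal G^c]\le2e^{-L}$ and $\mathbb E[U;\mathcal G]\le T^{2\zeta+o(1)}$.*

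*Proof.* The martingale $(R_n)$ exceeds $e^L$ with probability at most $e^{-L}$. Optional stopping gives $\mathbb E[R_T;\min_nR_n<e^{-L}]\le e^{-L}$. This proves the first claim.

Suppose that $\mathcal G$ holds and that a regular point $s$ is deleted at step $n\le d(s)$. By (3), $A_n(j)\ge R_j\ge e^{-L}$ for $j\in\mathbb S_n$. For such $j\ge s$, (4) and (R2) give
$$
\sum_{k\le j}e^{\kappa(j-k)}\hat w_n(k)\le\Gamma_jw_n(j)\le e^{2L}\hat w_n(j),
$$
which is (12). By (6), (R2) and (R3), $\hat W_n(s)\ge e^{-3L}T^{-\zeta}$. Lemma 3 now gives $R_n^{1/2}h_n\ge T^{-2\zeta-o(1)}$. Each step accounts for at most $\ell/\lambda$ of the points counted by $U$, so (11) proves the second claim. $\square$

### 7.5 Lower Bounds

**Proof of Theorem 2, part 2.** Take
$$a=\lfloor(1-\varepsilon/2)\ell/(2\gamma)\rfloor,\qquad\zeta=\tfrac12-\tfrac\varepsilon8,\qquad\kappa=\lambda/2.$$
Use the points $J\le s<T-a$, with deadlines $d(s)=s+a$.

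For (R1), take $\mu=0$. Outside an event of negligible probability, no segment contains more than $\sqrt L$ observations of the window. Given such a segmentation, a sum of $k$ consecutive observations in the window is a centred Gaussian with variance at most $k(1+\alpha^2\sqrt L)$. A union bound shows that (R1) fails with probability at most $C\ell^2e^{-c\sqrt L}$.

For (R2), (9) and (16) give $\mathbb E\Gamma_j^{1/4}\le C$. So (R2) fails with probability at most $C\ell e^{-L/4}$.

The probability that (R3) fails does not depend on $s$, and tends to zero by (7). Two blocks of data are independent given a change-point between them. Hence the failure indicators at $s$ and $s'>s+a$ have covariance at most $(1-p)^{s'-s-a}$, and the number of failures has variance $O(T\ell)$.

Apply Markov's inequality to the numbers of failures of (R1), (R2) and (R4), and Chebyshev's inequality to those of (R3). Outside an event of negligible probability, at least $(1-\varepsilon/8)T$ points are regular. If also $U\le\varepsilon T/8$, then
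$$
\mathcal C_T\ge(1-\varepsilon/4)Ta>(1-\varepsilon)T\ell/(2\gamma).
$$
By Lemma 4, $\mathbb P(U>\varepsilon T/8,\ \mathcal G)\le T^{-\varepsilon/4+o(1)}$, and the contribution of $\mathcal G^c$ is negligible. $\square$

**Proof of Theorem 1, part 2.** Take $N=\lfloor(1-\varepsilon)\ell/\lambda\rfloor$, $M=N+J$ and $\zeta=\varepsilon/4$. For each positive multiple $i$ of $M$ with $i+M<T$, use the $N$ points $i+J,\dots,i+M-1$, all with deadline $i+M$. If none is deleted by its deadline, then $|\mathbb S_{i+M+1}|\ge N+1$. So on the event in the theorem, every such block loses a point.

Let $\mu_0$ be a constant, chosen below. Let $H_i$ be the event that $i$ is a change-point, that $y_{i+1:i+M}$ lie in one segment, and that the mean $\mu$ of this segment is in $[\mu_0,\mu_0+1]$. These events are independent, and the expected number which occur is $n_T=T^{\varepsilon-o(1)}$.

Condition on $H_i$ and $\mu$. Then $y_{i+1:i+M}$ are i.i.d. $\mathcal N(\mu,1)$ and independent of $y_{1:i}$, which keeps its usual law. We show that all $N$ points are regular outside an event of negligible conditional probability, uniformly in $\mu$. Condition (R4) was dealt with above, and (R1) fails with probability at most $M^2e^{-L/2}$.

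Two facts are needed for the other conditions. First, for an interval of length $a$ inside the block, the exponent in $\omega$ is at most $\mu^2/\alpha^2+\chi^2$, with $\chi$ standard normal. So
$$
\mathbb E\,\omega^{1/4}\le Ca^{1/8}. \tag{17}
$$
Second, with $p'=p/(1-p)$ and sums over partitions $\mathcal P$ of $(k,j]$ into intervals,
$$
\frac{pZ(k,j)}{(1-p)^{j-k}}=\sum_{\mathcal P}\prod_{I\in\mathcal P}p'm(I). \tag{18}
$$

*Condition (R3).* Since $m(s,n)\ge\Phi_{s,n}(\mu)/\omega(s,n)$, identity (18) gives
$$
\frac1{V(s,n)}\le\frac{\omega(s,n)}{p'}\,\Xi,\qquad\Xi=\sum_{\mathcal P}\prod_{I\in\mathcal P}\frac{p'm(I)}{\Phi_I(\mu)}.
$$
The quantity $\mathbb E\{m(I)/\Phi_I(\mu)\}^{1/2}$ is the Hellinger affinity between two joint laws. It is at most the affinity between their first marginals, $\mathcal N(0,1+\alpha^2)$ and $\mathcal N(\mu,1)$. Let $x$ be $\sqrt{p'}$ times the supremum of the latter over $\mu\ge\mu_0$. Then $x\to0$ as $\mu_0\to\infty$.

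Independence and subadditivity of the square root give $\mathbb E\,\Xi^{1/2}\le(1+x)^{n-s}$. Fix $\mu_0$ so that $x\le\lambda\zeta/4$. Then $\mathbb E\,\Xi^{1/2}\le T^{\zeta/4}$, and $\mathbb P(\Xi>T^{3\zeta/4})\le T^{-\zeta/8}$. By (17), $\mathbb P(\omega(s,n)/p'>T^{\zeta/4})\le T^{-c}$. A union bound over $(s,n)$ shows that (R3) fails with negligible probability.

*Condition (R2).* For $(k,j]$ inside the block, (5) and (18) give
$$
b(k,j)\le\tilde b(k,j):=\Big(\sum_{\mathcal P}\prod_{I\in\mathcal P}\frac{p'}{\omega(I)}\Big)^{-1}.
$$
The right side depends only on $y_{k+1:j}$. For $a=j-k\ge3$, keep only the $\binom{a-1}2$ partitions into three intervals. Convexity of $t\mapsto t^{-1/4}$ and (17) yield
$$
\mathbb E\,\tilde b(k,j)^{1/4}\le C\binom{a-1}2^{-1/4}a^{3/8}\le Ca^{-1/8}.
$$
For $a\le2$ the expectation is bounded, using the trivial partition. Fix a length $a_0$ at which the expectation is at most $1/2$.

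Now let $i\le j\le i+M$ and $k\le j$. Cut the part of $(k,j]$ inside the block into pieces of length $a_0$ and one shorter piece. If $k<i$, use (9) for the part $(k,i]$. Submultiplicativity in (4) and independence give
$$\mathbb E\,b(k,j)^{1/4}\le Ce^{-c_0(j-k)}$$
for some constant $c_0>0$. Take $\kappa=2c_0$. The rule sees only the data, so (16) still holds under our conditioning, and $\mathbb E\Gamma_j^{1/4}\le C$. Thus (R2) fails with probability at most $CMe^{-L/4}$.

*Conclusion.* By Chebyshev's inequality, at least $3n_T/4$ of the events $H_i$ occur, outside an event of negligible probability. By Markov's inequality, at most $n_T/4$ of these blocks contain an irregular point, with the same proviso. On the event in the theorem we then have $U\ge n_T/2$. By Lemma 4, $\mathbb P(U\ge n_T/2,\ \mathcal G)\le T^{-\varepsilon/2+o(1)}$, and the contribution of $\mathcal G^c$ is negligible. $\square$

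### 7.6 Proof of Corollary 1

Let $\pi$ be the posterior density and $q$ the proposal density. Let $R^\theta$ be the final ratio in a run at $\theta$, and write $\mathbb E_y$ for expectation given the data. With independent runs at $\theta$ and $\theta'$,
$$
\mathsf a_T=\iint\mathbb E_y\min\{\pi(\theta)q(\theta'|\theta)R^\theta,\ \pi(\theta')q(\theta|\theta')R^{\theta'}\}\,d\theta\,d\theta'.
$$
Setting both ratios to one gives $\mathsf a_T^0$. Hence
$$
|\mathsf a_T-\mathsf a_T^0|\le2\int\pi(\theta)\,\mathbb E_y|R^\theta-1|\,d\theta. \tag{19}
$$
Next, bound the minimum by the geometric mean. Applying Cauchy–Schwarz twice, with $R=(R\wedge1)(R\vee1)$, gives
$$
\mathsf a_T\le\int\pi(\theta)\big(\mathbb E_y\sqrt{R^\theta}\big)^2d\theta\le2\int\pi(\theta)\,\mathbb E_y[R^\theta\wedge1]\,d\theta. \tag{20}
$$

Let $\Theta_0$ be a measurable set of parameters at which, under (A1), $\mathbb E|R_T-1|\to0$. Averaged over the data, the part of the integral in (19) over $\Theta_0$ is the prior integral of this expectation over $\Theta_0$. It tends to zero by dominated convergence.

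The process has mean $\eta$, variance $\sigma^2(1+\alpha^2)$ and lag-$k$ autocovariance $\sigma^2\alpha^2(1-p)^k$ for $k\ge1$. By ergodicity, $\theta_0$ is therefore a function of the infinite record. Martingale convergence gives $\pi(\Theta_0)\to\mathbb I[\theta_0\in\Theta_0]$ almost surely. As $\mathbb E_y|R^\theta-1|\le2$, it follows that $(\mathsf a_T-\mathsf a_T^0)\,\mathbb I[\theta_0\in\Theta_0]\to0$ in probability.

The same argument with (20) gives $\mathsf a_T\,\mathbb I[\theta_0\in\Theta_0]\to0$ whenever $\mathbb E[R_T\wedge1]\to0$ throughout $\Theta_0$. All three parts now follow from Theorems 1 and 2, since the set $\{c\lambda=1\}$ has prior probability zero. $\square$
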